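# When Is the Graph Lasso a Lasso? Planarity, Dimension and Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph lasso makes neighbouring covariates share their shrinkage. We ask how far this sharing extends inside a large support, and whether the outcome still differs from the lasso. The design is the identity throughout.

Take edges as groups, a bounded signal and Gaussian noise. On every planar bipartite graph of bounded degree, the selected edges break apart: the expected fraction of covariates in components of size at least $N$ is $O((\log N)^{-1/2})$, uniformly in the graph. On periodic grids of even side and dimension at least three, with a constant signal above the threshold and weak noise, the components are unbounded. There the estimator is asymptotically the ordinary lasso at most covariates.

We also classify all translation-invariant families of equal-sized groups on periodic grids of dimension one and two, for a constant signal above the threshold and small, smooth, bounded noise. With paths of $k$ vertices in dimension two, the estimator is exactly the lasso if $k$ is odd. If $k$ is even, it agrees with the lasso on a vanishing fraction of covariates.

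## 1. Introduction

The lasso (Tibshirani, 1996) treats covariates one at a time: under an identity design it subtracts the same amount from every large observation. The group lasso (Yuan & Lin, 2006) lets the covariates of a group determine their shrinkage together. Jacob et al. (2009) extended it to overlapping groups through a latent decomposition. Taking as groups the edges, short paths or short cycles of a graph gives their graph lasso.

The groups used by the decomposition form the group-support. Its recovery was studied by Jacob et al. (2009) and Obozinski et al. (2011), and Baldassarre et al. (2016) showed that it need not be a minimal cover. Obozinski et al. also worked out small examples, among them the triangle, where the norm is a multiple of the $\ell_1$ norm on an open set. To our knowledge, nobody has asked what happens inside a *large* connected support. Do the selected edges join up? And does the graph still affect the estimate there?

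We show that the two questions are linked. On a bipartite graph, the estimator can imitate the lasso only on large components of selected edges. Such components are rare on planar graphs of bounded degree at every positive noise level. They prevail on grids of dimension three or more when the signal is flat and above the threshold and the noise is weak. For other translation-invariant groups, a Fourier criterion settles the comparison with the lasso in dimensions one and two, under small, smooth, bounded noise. For paths in dimension two the criterion is the parity of their length, a parameter on which Jacob et al. gave no formal result.

The closest earlier work is in statistical physics. A random field destroys order in dimension two but not in dimension three (Imry & Ma, 1975; Imbrie, 1985; Aizenman & Wehr, 1990). Our components are analogous to the avalanches of the random field Ising model studied by Ding et al. (2024). Versions of the phenomenon for hard-core models are treated by Chen et al. (2025) and Ayuso Ventura et al. (2026).

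Our high-dimensional proof reduces the estimator to a hard-core model. It then combines the shift of Dobrushin (1968) with the method of Ding & Zhuang (2024). Our low-dimensional inequalities use integration by parts as in Schwartz & Soffer (1985), and flows of finite energy as in Lyons (1983) and van Enter & Külske (2008). The first inequality needs no translation invariance. The second needs no correlation inequality or minimum-cut representation.

## 2. Problem and notations

Let $V$ be a set of $p$ covariates, covered by a family $\mathcal G$ of groups of size $k\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $w_g$ for the vector equal to $w$ on $g$ and to zero elsewhere. The overlap norm is
$$\Omega(w)=\min\Big\{\sum_{g}\|v_g\| : \sum_g v_g=w,\ \operatorname{supp}(v_g)\subset g\Big\}.$$
Given $y\in\mathbb R^V$, we study
$$\hat w=\arg\min_w \tfrac12\|y-w\|^2+\lambda\,\Omega(w).\tag{1}$$
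By rescaling $y$ we take $\lambda=1$. The group-support $\mathcal G_1$ is the set of groups used by at least one optimal decomposition of $\hat w$.

Let $\tau=k^{-1/2}$. By Lemma 1 below, this is the only amount of shrinkage that can be common to all covariates of a selected group. We therefore compare $\hat w$ with the lasso
$$\hat w^L_i=\operatorname{sign}(y_i)(|y_i|-\tau)_+ .$$
A covariate $i$ is called **$\varepsilon$-lasso** if $|y_i|>\tau$ and $|\hat w_i-\hat w_i^L|\le\varepsilon$.

When $\mathcal G$ is the edge set of a graph, $C(i)$ denotes the connected component of $i$ in $(V,\mathcal G_1)$. An unselected covariate is a component by itself. If the graph is bipartite, $\chi_i=\pm1$ indicates the side of $i$. For edge groups we assume:

**(H1)** $y=\bar w+\sigma\xi$, where $\xi$ is standard Gaussian, $\sigma>0$ and $\max_i|\bar w_i|\le B$.

The constant $K$ may change from line to line. It never depends on $p$.

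## 3. Some properties of the estimator

We assume that no $y_i$ is zero, which holds almost surely in all our models.

**Lemma 1.** *A vector $\alpha$ equals $y-\hat w$ if and only if there is $\eta\in\mathbb R_+^{\mathcal G}$ such that, with $s_i=\sum_{g\ni i}\eta_g$,*
$$\|\alpha_g\|\le1,\qquad \eta_g(1-\|\alpha_g\|)=0,\qquad y_i=(1+s_i)\alpha_i .\tag{2}$$
*The optimal decompositions of $\hat w$ are the corresponding families $(\eta_g\alpha_g)_g$. The map $y\mapsto\alpha$ is the projection onto $\{\alpha:\max_g\|\alpha_g\|\le1\}$. If $U_i$ is the union of the groups containing $i$, then*
$$s_i\le\sum_{j\in U_i}|y_j|,\qquad \sum_g\eta_g^2\le\|\hat w\|^2.\tag{3}$$

*Proof.* The first two statements are the optimality conditions of Jacob et al. (2009, Lemmas 2 and 4). Conditions (2) are also the optimality conditions of the projection. Since $\eta_g=\eta_g\|\alpha_g\|^2$ and $|\alpha_j|\le1$, we have $s_i\le\sum_{j\in U_i}s_j\alpha_j^2\le\sum_{j\in U_i}|y_j|$. Likewise,
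$$\sum_g\eta_g^2=\sum_j\alpha_j^2\sum_{g\ni j}\eta_g^2\le\sum_j\alpha_j^2s_j^2=\|\hat w\|^2.\qquad\square$$

The vector $s$ is determined by $(|y_i|)_i$ and is locally Lipschitz in it. We put $r_i=1+s_i\ge1$. When $\eta$ is not unique we take the one of least Euclidean norm. This choice is measurable and respects the symmetries of $\mathcal G$.

**Lemma 2.** *Let $y$ have positive entries, and set $\omega_i=r_i^{1/2}/\alpha_i$. Let $E$ be the span of the indicator vectors of the groups in $\mathcal G_1$. Let $\Pi$ be the orthogonal projector onto $\operatorname{diag}(\omega)^{-1}E$, and $Q=\mathrm{Id}-\Pi$. For almost every such $y$,*
$$\frac{\partial s_i}{\partial y_j}=\omega_i\,\Pi_{ij}\,r_j^{-1/2},\qquad \frac{\partial \alpha_i}{\partial y_j}=r_i^{-1/2}Q_{ij}\,r_j^{-1/2}.\tag{4}$$

*Proof.* The sets on which $\mathcal G_1$ is constant are semialgebraic and finite in number, and $\alpha$ is Lipschitz. So at almost every $y$, the set $\mathcal G_1$ is locally constant and $\alpha$ is differentiable.

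At such a point $ds\in E$. Differentiating $\|\alpha_g\|^2=1$ for $g\in\mathcal G_1$ gives $\alpha\,d\alpha\perp E$, with products taken coordinatewise. Differentiating $y=r\alpha$ gives
$$r^{-1/2}dy=r^{1/2}d\alpha+\omega^{-1}ds .$$
The last term lies in the range of $\Pi$. The other is orthogonal to that range, because $\langle r^{1/2}d\alpha,\omega^{-1}z\rangle=\langle\alpha\,d\alpha,z\rangle=0$ for $z\in E$. Applying $\Pi$ and $Q$ yields (4). $\square$

For edge groups, $\alpha_i^2+\alpha_j^2=1$ along every edge of $\mathcal G_1$. On a component containing an odd cycle this forces $|\alpha_i|=\tau$, so $\hat w=\hat w^L$ there. Bipartite graphs, which include chains and grids, have no such local mechanism.

**Corollary 1.** *Let $\mathcal G$ be the edge set of a bipartite graph with degrees at most $\Delta$, and let $o\in V$. For almost every $y$ there is a probability vector $\pi$ supported on $C(o)$ such that*
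$$y_o\frac{\partial s_j}{\partial y_o}=r_o\big(\mathbf 1_{j=o}-\chi_o\chi_j\pi_j\big),\qquad \pi_j\le\frac{(\Delta+1)\,r_j}{|C(o)|}.\tag{5}$$

*Proof.* We may assume $y>0$. Here $E$ consists of the vectors $z$ with $\sum_{j\in C}\chi_jz_j=0$ on every component $C$. Hence $Q$ is the sum of the projectors onto the vectors $(\chi_j\omega_j)_{j\in C}$. Then (4) gives the identity, with $\pi_j$ proportional to $\omega_j^2=r_j/\alpha_j^2$ on $C(o)$.

On each side of $C(o)$ the value of $\alpha_j$ is constant, and a nonempty side has at least $|C(o)|/(\Delta+1)$ elements. As $r\ge1$, the bound on $\pi_j$ follows. $\square$

Under (H1), the bound (3) gives $\mathbb E r_j\le\rho:=1+(\Delta+1)(B+\sigma)$. The next lemma shows that agreement with the lasso requires large components.

**Lemma 3.** *In the setting of Corollary 1 and under (H1), for $0<\varepsilon\le 1$,*
$$\mathbb P\big(o\text{ is }\varepsilon\text{-lasso},\ |C(o)|<N\big)\le K\sqrt\varepsilon ,$$
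*where $K$ depends only on $N,\Delta,B,\sigma$.*

*Proof.* The number of possible values $C$ of $C(o)$ is bounded in terms of $N$ and $\Delta$. Fix one. If $o$ is $\varepsilon$-lasso and $C(o)=C$, then $|\alpha_j^2-\tau^2|=|\alpha_o^2-\tau^2|\le2\varepsilon$ on $C$. Thus $\big||\alpha_j|-\tau\big|\le3\varepsilon$ on $C$.

We have $\sum_C\chi_js_j=0$ and $|y_j|-\tau=\tau s_j+r_j(|\alpha_j|-\tau)$. Therefore
$$\Big|\sum_{j\in C}\chi_j(|y_j|-\tau)\Big|\le3\varepsilon\sum_{j\in C}r_j .$$
The sum on the left has a density bounded by $1/\sigma$. By Markov's inequality, the right side exceeds $3\sqrt\varepsilon$ with probability at most $N\rho\sqrt\varepsilon$. $\square$

## 4. Graph lasso on planar graphs

For a vertex $o$ and an integer $M\ge1$, define the capacity
$$\operatorname{cap}_M(o)=\min\Big\{\sum_{\{i,j\}\in\mathcal G}(\varphi_i-\varphi_j)^2:\ \varphi\in[0,1]^V,\ \varphi_o=1,\ |\operatorname{supp}\varphi|\le M\Big\}.$$
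Its inverse is the largest effective resistance between $o$ and the complement of a set of at most $M$ vertices containing $o$.

**Theorem 1.** *Let $\mathcal G$ be the edge set of a bipartite graph with degrees at most $\Delta$. Assume (H1) and put $I=2+B^2/\sigma^2$. For every $S\subset V$ and all $M,N\ge1$,*
$$\sum_{o\in S}\mathbb P(|C(o)|\ge N)\le\Big(I\;\mathbb E\|\hat w\|^2\sum_{o\in S}\operatorname{cap}_M(o)\Big)^{1/2}+(\Delta+1)\rho\,|S|\,\frac MN .$$

*Proof.* The variables $\zeta_o=y_o(y_o-\bar w_o)/\sigma^2-1$ are independent and centered, with variance $2+\bar w_o^2/\sigma^2\le I$. The density $f$ of $y_o$ satisfies $(yf)'=-\zeta_of$. Integrating by parts on each half-line gives
$$\mathbb E[s_j\zeta_o]=\mathbb E[y_o\,\partial s_j/\partial y_o].$$
The bounds (3) and (5) ensure integrability and make the boundary terms vanish.

Let $\varphi$ attain $\operatorname{cap}_M(o)$, and set $Z=\chi_o\sum_j\chi_j\varphi_js_j$. By (5),
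$$\mathbb E[Z\zeta_o]=\mathbb E\Big[r_o\Big(1-\sum_j\pi_j\varphi_j\Big)\Big].$$
The inner bracket is nonnegative and $r_o\ge1$. Restricting to the event $|C(o)|\ge N$ and using the bound on $\pi_j$, we get
$$\mathbb E[Z\zeta_o]\ge\mathbb P(|C(o)|\ge N)-(\Delta+1)\rho M/N .\tag{6}$$

The two ends of an edge have opposite signs $\chi$, so $Z=\sum_{e=\{i,j\}}\pm(\varphi_i-\varphi_j)\eta_e$ with deterministic signs. By the Cauchy–Schwarz inequality,
$$\mathbb E[Z\zeta_o]\le\operatorname{cap}_M(o)^{1/2}\Big(\sum_e\mathbb E[\eta_e\zeta_o]^2\Big)^{1/2}.\tag{7}$$
Bessel's inequality and (3) give
$$\sum_e\sum_o\mathbb E[\eta_e\zeta_o]^2\le I\sum_e\mathbb E\eta_e^2\le I\,\mathbb E\|\hat w\|^2.$$
It remains to sum (6) and (7) over $o\in S$ and apply Cauchy–Schwarz once more. $\square$

We use the following quantitative form of the recurrence theorem of Benjamini & Schramm (2001); see Gurel-Gurevich & Nachmias (2013) and Nachmias (2020, Chapter 5). *For every $\Delta$ there is $K$ such that, in every finite planar graph with degrees at most $\Delta$ and for every $M\ge2$, all but a fraction $KM^{-1/3}\log M$ of the vertices satisfy $\operatorname{cap}_M(o)\le K/\log M$.*

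**Corollary 2.** *Let $\mathcal G$ be the edge set of a planar bipartite graph with degrees at most $\Delta$, and assume (H1). There is $K=K(\Delta,B,\sigma)$ such that, for all $N\ge2$,*
$$\frac1p\sum_o\mathbb P(|C(o)|\ge N)\le\frac K{\sqrt{\log N}} .$$
*The largest component has expected size at most $Kp/\sqrt{\log p}$. The expected fraction of $\varepsilon$-lasso covariates tends to $0$ with $\varepsilon$, uniformly over such graphs and signals.*

*Proof.* We always have $\operatorname{cap}_M(o)\le\Delta$, so the average capacity is at most $K/\log M$. Also $\mathbb E\|\hat w\|^2\le p(B^2+\sigma^2)$. The first claim is then Theorem 1 with $S=V$ and $M=\lceil\sqrt N\rceil$. Taking $N=\lceil\sqrt p\rceil$ gives the second. For the third, apply Lemma 3, and let $\varepsilon\to0$ and then $N\to\infty$. $\square$

**Remark 1.** Every covariate with $|y_i|>1$ is selected. Suppose that $|\bar w_i|\ge1+3\sigma$ everywhere. Then more than 99% of the covariates are selected on average, yet the expected number of components formed by the selected edges is proportional to $p$.

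**Remark 2.** Theorem 1 also applies to sparse signals. On any subgraph of $\mathbb Z^2$, the usual logarithmic test function gives $\operatorname{cap}_M(o)\le K/\log M$ for every $o$. So if $S=\operatorname{supp}\bar w$ and $\mathbb E\|\hat w\|^2=O(|S|)$, the first bound of Corollary 2 holds for the average over $S$ alone.

## 5. Graph lasso in dimension three and more

We now take the edges of the periodic grid $(\mathbb Z/n\mathbb Z)^d$ with $n\ge8$ even. This graph is bipartite, and we call its sides even and odd.

We need one result from the literature. For a finite $A\subset\mathbb Z^d$, let $\partial A$ be the set of edges leaving $A$. The symbol $\oplus$ denotes symmetric difference.

**Lemma 4** (Fisher et al., 1984, in the form used by Ding & Zhuang, 2024). *For $d\ge3$ there are $\gamma_d,\nu_d>0$ with the following property. Let $(X_A)$ be a process indexed by the finite subsets of $\mathbb Z^d$, with $X_\emptyset=0$ and*
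$$\mathbb P(|X_A-X_{A'}|\ge t)\le2\exp\big(-t^2/(\nu^2|A\oplus A'|)\big)\quad\text{for all }t>0,$$
*where $\nu\le\nu_d$. With probability at least $1-e^{-\gamma_d/\nu^2}$, we have $X_A<|\partial A|$ for every finite connected $A\ni0$ with connected complement.*

**Theorem 2.** *Let $d\ge3$, and assume (H1) with $\bar w_i=\mu>\tau$ for all $i$. There are $\gamma,\sigma_0,K>0$, depending only on $d$ and $\mu$, such that for all $\sigma\le\sigma_0$ and $\varepsilon>0$,*
$$\mathbb P(0\text{ is }\varepsilon\text{-lasso})\ge1-e^{-\gamma/\sigma^2}-\frac K{n\varepsilon^2}.$$
*Moreover, $\liminf_n\mathbb P(|C(0)|\ge N)\ge1-e^{-\gamma/\sigma^2}$ for every $N$.*

*Proof.* Put $a_j=|y_j|/\tau$, $c_j=a_j-1$ and $x_j=2\alpha_j^2-1\in[-1,1]$. The mean $\bar c$ of $c_j$ is at least $\mu/\tau-1>0$. By the projection property in Lemma 1, $x$ maximizes
$$\Phi(x)=\sum_j\big(2a_j\sqrt{1+x_j}-x_j\big)$$
subject to $x_i+x_j\le0$ on every edge.

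*Step 1: changing the boundary.* Let $\Lambda$ consist of the even sites of $[2,n-3]^d$ and all their neighbours. It induces the same graph in the torus and in $\mathbb Z^d$, and $\mathbb Z^d\setminus\Lambda$ is connected. Let $x'$ solve the same problem on $\Lambda$, and extend it by $-1$ elsewhere.

Then $x'$ is feasible on the torus, and the restriction of $x$ is feasible on $\Lambda$. Hence $\Phi(x)-\Phi(x')\le2\sqrt2\sum_{j\notin\Lambda}a_j$. The $j$th term of $\Phi$ has second derivative at most $-a_j/(4\sqrt2)$. Since $x$ is the maximizer, it follows that
$$\sum_ja_j(x_j-x'_j)^2\le32\sum_{j\notin\Lambda}a_j .\tag{8}$$
The right side has mean at most $Kp/n$.

*Step 2: an independent set.* Let
$$J=\{j\in\Lambda\text{ even}:x'_j>0\}\cup\{j\in\Lambda\text{ odd}:x'_j\ge0\}.$$
The constraints show that $J$ is an independent set. We claim that it maximizes $c(J)=\sum_{j\in J}c_j$ among the independent subsets of $\Lambda$.

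Let $\eta',s'$ be the multipliers on $\Lambda$, so that $s'_j=a_j/\sqrt{1+x'_j}-1$. Then $c_j\ge s'_j$ on $J$ and $c_j\le s'_j$ on $\Lambda\setminus J$. An edge with $\eta'_e>0$ has $x'_i+x'_j=0$, so exactly one of its ends is in $J$. Thus $s'(J)=\sum_e\eta'_e\ge s'(J')$ for every independent $J'$. This gives
$$c(J')-c(J)\le s'(J')-s'(J)\le0,$$
as claimed. We write $m(c)$ for the maximum weight.

*Step 3: a contour.* Suppose that an even site $o$ is in $J$. Let $W$ be the connected component of $o$ in the set formed by the even sites of $J$ and their neighbours. Let $A$ be the complement of the infinite component of $\mathbb Z^d\setminus W$. Then $o\in A\subset\Lambda$, and both $A$ and its complement are connected.

Consider an edge $\{i,j\}$ with $i\in A$ and $j\notin A$. Then $i\in W$ and $j\notin W$. So $i$ is odd, $j$ is even, and neither is in $J$.

Let $u$ be the first unit vector, and for any finite $A$ put $A^-=\{i\in A:i-u\notin A\}$. For our $A$, the maximal segments of $A$ in any coordinate direction begin and end at odd sites. Their number is therefore the excess of odd over even sites in $A$, whatever the direction. Hence $|A^-|=|\partial A|/(2d)$.

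The set
$$J'=(J\setminus A)\ \cup\ \big((J\cap A)+u\big)\ \cup\ A^-$$
is a disjoint union and an independent subset of $\Lambda$, for the following reasons.

- No site of $J$ is incident to $\partial A$. So $(J\cap A)+u\subset A$, and $J\setminus A$ has no neighbour in $A$.
- The sites of $A^-$ are all odd, and none lies in $A+u$.
- If $i\in A^-$ were adjacent to $j+u$ with $j\in J\cap A$, then $j$ would be adjacent to $i-u\notin A$, which is excluded.

*Step 4: shifting the weights.* Extend $c$ to an i.i.d. family on $\mathbb Z^d$, and let $\tilde c$ be an independent copy. For any finite $A$, define $c^A_i=c_i$ outside $A$, $c^A_i=c_{i-u}$ on $A\setminus A^-$, and $c^A_i=\tilde c_i$ on $A^-$. For fixed $A$, the family $c^A$ has the law of $c$. Set
$$X_A=m(c^A)-m(c)-\sum_{i\in A^-}(\tilde c_i-\bar c).$$
For the set $A$ of Step 3 we have $c^A(J')=m(c)+\tilde c(A^-)$. Hence
$$X_A\ge\bar c\,|\partial A|/(2d).\tag{9}$$

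Now fix $A$ and $A'$. The families $c^A$ and $c^{A'}$ agree outside $U=(A\oplus A')\cup((A\oplus A')+u)$, and $A^-\oplus A'^-\subset U$. Let $\bar m$ be the mean of $m$ over the coordinates in $U$, with the other coordinates held at their common values.

As a function of the Gaussian variables behind the coordinates in $U$, the map $m$ is Lipschitz with constant $\sigma\sqrt{|U|}/\tau$. By Gaussian concentration, $m(c^A)-\bar m$ and $m(c^{A'})-\bar m$ are sub-Gaussian with this parameter. So is the difference of the two sums over $A^-$ and $A'^-$. Since $|U|\le2|A\oplus A'|$, Lemma 4 applies to $2dX_A/\bar c$ with $\nu\le K\sigma$.

By (9), for small $\sigma$ every even $o\in\Lambda$ satisfies
$$\mathbb P(x'_o>0)=\mathbb P(o\in J)\le\delta:=e^{-1/(K\sigma^2)}.$$
If $o\in\Lambda$ is odd, $a_o>1$ and $x'_o<0$, then $o\notin J$ although $c_o>0$. By maximality some neighbour of $o$ is in $J$. This has probability at most $2d\delta$.

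*Step 5: conclusion.* The law of $(a_j,x_j)$ does not depend on $j$. Averaging over the even sites and using (8) gives
$$\mathbb P(a_0>1,\ x_0>\varepsilon)\le\delta+K/(n\varepsilon^2).$$
Averaging over the odd sites gives
$$\mathbb P(a_0>1,\ x_0<-\varepsilon)\le2d\delta+K/(n\varepsilon^2).$$
Here we may assume $\varepsilon\le1$, so that the last term also absorbs the sites outside $\Lambda$.

Finally, $\mathbb P(a_0\le1)\le e^{-(\mu-\tau)^2/(2\sigma^2)}$ and $\big||\alpha_0|-\tau\big|\le|x_0|$. This proves the first claim. The second follows from Lemma 3, letting $n\to\infty$ and then $\varepsilon\to0$. $\square$

## 6. Linear subgraphs and other groups

Fix shapes $g_1,\dots,g_q\subset\mathbb Z^d$ of size $k$, each containing $0$, no two of them translates of each other. Let $\mathcal G$ consist of all their translates in $(\mathbb Z/n\mathbb Z)^d$, for $n$ large. Define
$$P_l(\theta)=\sum_{j\in g_l}e^{\mathrm i\theta\cdot j},\qquad L(\theta)=\sum_{l=1}^q|P_l(\theta)|^2,\qquad \Gamma=\int_{[0,2\pi]^d}\frac{d\theta}{(2\pi)^dL(\theta)}\in(0,\infty].$$
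We write $\langle\cdot\rangle$ for the average over the $n^d$ Fourier frequencies of the torus, and $\Gamma_n(\varepsilon)=\langle1/(L+\varepsilon)\rangle$. For edges, $\Gamma$ is a multiple of the Green function of simple random walk at the origin, so it is finite exactly when $d\ge3$.

In this section we assume:

**(H2)** The $y_i$ are i.i.d. in $[\mu-\sigma,\mu+\sigma]$, where $\mu-\sigma>\tau$. Their density $f$ is absolutely continuous on $\mathbb R$, and $\int f'^2/f<\infty$.

We measure agreement with the lasso by
$$\vartheta=\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \mathbb P(0\text{ is }\varepsilon\text{-lasso}).$$

**Theorem 3.** *Assume (H2).*

1. *If $L$ has no zero, there is $\kappa>0$, depending only on the shapes, such that $\hat w=\hat w^L$ whenever $\sigma\le\kappa(\mu-\tau)$.*
2. *There is $K$, depending only on the shapes and on $f$, such that for $0<\varepsilon\le1$,*
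$$\mathbb P(0\text{ is }\varepsilon^2\text{-lasso})\le K\,\Gamma_n(\varepsilon)^{-1/2}.$$
*In particular, $\Gamma=\infty$ implies $\vartheta=0$, however small $\sigma$ is.*

*Proof.* Write $\eta_l(j)=\eta_{g_l+j}$, so that $s=\sum_l\mathbf 1_{g_l}*\eta_l$.

*Part 1.* The smooth function $\overline{P_l}/L$ is the Fourier transform of a real summable sequence $h_l$. Periodizing $h_l$ does not increase its $\ell_1$ norm. Put
$$\eta_l=\frac{\mu-\tau}{\tau qk}+\frac1\tau\,h_l*(y-\mu).$$
Then $s=y/\tau-1$, and $\eta\ge0$ as soon as $\sigma\max_l\|h_l\|_1\le(\mu-\tau)/(qk)$. So (2) holds with $\alpha\equiv\tau$.

*Part 2.* We first construct a replacement for the variables $\zeta_o$ of Theorem 1. By (3), on a neighbourhood of the cube $[\mu-\sigma,\mu+\sigma]^V$ we have $1\le r_j,\omega_j\le K$ and $\alpha_j\ge1/K$. Set
$$b_j=r_j^{1/2}\omega_j=y_j/\alpha_j^2,\qquad \zeta_j=-b_j\frac{f'(y_j)}{f(y_j)}-\partial_jb_j .$$
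Since $\alpha$ is 1-Lipschitz, the map $y\mapsto b$ is $K$-Lipschitz for the Euclidean norm. Integration by parts gives $\mathbb E[F\zeta_j]=\mathbb E[b_j\partial_jF]$ for Lipschitz $F$.

For $i\ne j$, two integrations by parts give
$$\mathbb E[\zeta_i\zeta_j]=\mathbb E[\partial_ib_j\,\partial_jb_i].$$
This holds first for smooth $b$, and then for our $b$ by mollification. The rows and columns of the Jacobian of $b$ have norm at most $K$, and $\mathbb E\zeta_i^2\le K$. Hence $\sum_j|\mathbb E[\zeta_i\zeta_j]|\le K$, and
$$\mathbb E\Big(\sum_jt_j\zeta_j\Big)^2\le K\|t\|^2\quad\text{for all }t\in\mathbb R^V.\tag{10}$$

Next we bound from above the function
$$R(\theta)=\sum_j\mathbb E[s_j\zeta_0]\,e^{\mathrm i\theta\cdot j}.$$
Let $\beta_l(j)=\mathbb E[\eta_l(j)\zeta_0]=\mathbb E[\eta_l(0)\zeta_{-j}]$. Cauchy–Schwarz and (10), with $t_j=\beta_l(-j)$, give $\|\beta_l\|^2\le K\,\mathbb E\eta_l(0)^2\le K$. We have $R=\sum_lP_l\hat\beta_l$, where $\hat\beta_l$ is the Fourier transform of $\beta_l$. So $|R|^2\le L\sum_l|\hat\beta_l|^2$, and Parseval's identity gives
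$$\big\langle|R|^2/(L+\varepsilon)\big\rangle\le K.\tag{11}$$

We now bound $R$ from below. By (4), $\mathbb E[s_j\zeta_0]=\mathbb E[\omega_j\Pi_{j0}\omega_0]$. With $z_j=\omega_je^{\mathrm i\theta\cdot j}$, translation invariance gives
$$R(\theta)=p^{-1}\,\mathbb E\|\Pi z\|^2 .$$
Let $T=\{j:Q_{jj}\le\varepsilon\}$ and $D(\theta)=p^{-1}\mathbb E\sum_{j\in T}|(Qz)_j|^2$. Summing $1\le|z_j|^2\le2|(\Pi z)_j|^2+2|(Qz)_j|^2$ over $j\in T$, we find that
$$\mathbb P(Q_{00}\le\varepsilon)\le2R(\theta)+2D(\theta)\quad\text{for every }\theta.\tag{12}$$

Since $Q$ is an orthogonal projector, $D\le K$ and
$$\langle|(Qz)_j|^2\rangle=\sum_iQ_{ji}^2\omega_i^2\le KQ_{jj}.$$
Thus $\langle D\rangle\le K\varepsilon$, and so $\langle D^2/(L+\varepsilon)\rangle\le K$. We square (12), divide by $L+\varepsilon$ and average. With (11), this gives
$$\mathbb P(Q_{00}\le\varepsilon)\le K\,\Gamma_n(\varepsilon)^{-1/2}.$$

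Finally, fix all coordinates except $y_0$. By (4), $\alpha_0$ is a nondecreasing Lipschitz function of $y_0$ with derivative $Q_{00}/r_0$. The set of $y_0$ where $|\alpha_0-\tau|\le\varepsilon^2$ and $Q_{00}>\varepsilon$ therefore has length at most $K\varepsilon$. As $f$ is bounded, it has probability at most $K\varepsilon$.

Since $\Gamma_n(\varepsilon)\le1/\varepsilon$, we have $\varepsilon\le\Gamma_n(\varepsilon)^{-1/2}$, and the stated bound follows. For the last claim, $\Gamma_n(\varepsilon)$ is a Riemann sum whose limit increases to $\Gamma$ as $\varepsilon\downarrow0$. $\square$

Near any zero $\theta_0$ we have $L(\theta)\le K\|\theta-\theta_0\|^2$. In dimensions one and two this forces $\Gamma=\infty$, so the two parts of Theorem 3 cover every family.

**Corollary 3.** *Let $d\le2$ and assume (H2). If the $P_l$ have no common zero, then $\hat w=\hat w^L$ for small enough $\sigma$. Otherwise $\vartheta=0$ for every $\sigma$.*

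We apply this to the groups used by Jacob et al. (2009).

**Corollary 4.** *Assume (H2).*

1. *For paths of $k\ge2$ vertices on the chain, $\vartheta=0$.*
2. *For paths of $k$ vertices on the two-dimensional grid, $\vartheta=0$ if $k$ is even.*
3. *If $k$ is odd and $d\ge2$, paths of $k$ vertices give $\hat w=\hat w^L$ for small enough $\sigma$.*
4. *For the 4-cycles of the grid, $\vartheta=0$ when $2\le d\le4$.*

*Proof.* On the chain, $L(2\pi/k)=0$. A path with an even number of vertices has as many even as odd sites, so $L$ vanishes at $\theta^*=(\pi,\dots,\pi)$. This proves the first two claims.

Let $k$ be odd and $d\ge2$, and suppose that $L(\theta)=0$. Given two lattice unit vectors $u,u'$, take a straight path of $k-1$ vertices that reaches $0$ from a third direction. It can be extended by either $u$ or $u'$, so $e^{\mathrm i\theta\cdot u}=e^{\mathrm i\theta\cdot u'}$. Taking $u'=-u$ shows that this common value is $\pm1$. The sum of $e^{\mathrm i\theta\cdot j}$ along a path is then $k$ or $\pm1$, a contradiction.

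For 4-cycles, each $P_l$ has the form $(1+e^{\mathrm i\theta_a})(1+e^{\mathrm i\theta_b})$. Hence $L\le K\|\theta-\theta^*\|^4$, and $\Gamma=\infty$ for $d\le4$. $\square$

## 7. Discussion

Inside a large support, the effect of the graph lasso depends on properties of the graph that its definition does not suggest. On planar bipartite graphs of bounded degree, the selected edges split into many components, each with its own shrinkage. On higher-dimensional grids with a strong flat signal, the components grow without bound and the shrinkage becomes that of the lasso. For paths on the two-dimensional grid, changing $k$ by one switches between exact agreement with the lasso and agreement on a vanishing fraction of covariates.

These results have limits. They concern the identity design, and they describe the estimator without comparing risks. The components are those of the selected edges; the selected covariates may be connected in the original graph even when these edges are not. The planar bound decays slowly and its constant grows as the noise decreases, so the components may be large in practice.

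Two questions remain open. Theorem 2 gives unbounded components, but we have not shown that one of them contains a positive fraction of the covariates. The case where $L$ has a zero and $\Gamma<\infty$ is treated here only for edges. It also includes paths of even length $k\ge4$ in dimension at least three, and 4-cycles in dimension at least five.
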